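\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\bE}{\mathbb E}
\newcommand{\rP}{\mathrm P}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bone}{\boldsymbol 1}
\newcommand{\trans}{^{\rm T}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\sn}[1]{\|#1\|_{\rm sp}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf The cost of averaging in subgroup testing\\ with two change planes}
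\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much the weighted average of the squared score test (WAST) for change planes can gain from a better weight when the number $q$ of grouping variables is large. The setting is logistic regression with an intercept as the baseline and a known factorial design, whose grouping variables are the interactions, up to a given order, of independent binary factors. One plane with a fixed scalar effect and fixed subgroup proportions is detected by the WAST from $O(q^2)$ observations. No polynomial guarantee exists for two planes. On an infinite sequence of factorial designs, we construct two-plane models whose effects $+1$ and $-1$ each cover nearly half of the population. Their average rejection probability exceeds the size by at most $o(1)$ whenever $n\le q^{(\log q)^{1-\eta}}$, for any fixed $\eta>0$. This holds for every weight, even one chosen after seeing the covariates, and a version holds for the parametric bootstrap. The exact supremum of the score detects the same models from $O(q)$ observations. Conversely, on every factorial design, some weight detects all alternatives with population score bounded away from zero from $q^{O(\log q)}$ observations. The power of $\log q$ in the exponent is therefore sharp for these designs.
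\end{abstract}

\noindent{\it Keywords:} Factorial designs; Lower bounds; Multiple change planes; Quadratic tests; Subgroup detection

\section{Introduction}

A subgroup analysis usually begins with a test of whether any subgroup exists. In a change-plane model, a subgroup is a halfspace in a vector $\bZ\in\mathbb R^q$ of grouping variables, and its normal vector $\btheta$ disappears from the model under the null hypothesis. There is then one score for each $\btheta$, and the analyst must decide how to combine them. We study this decision in two models for a binary response $Y$. The first coordinate of $\bZ$ is always 1.

\begin{example}\label{ex:one}{\bf One change plane.}
With a grouping difference variable $\bX\in\mathbb R^p$,
\begin{equation}\label{m1}
\operatorname{logit}\rP(Y=1\mid\bX,\bZ)=\alpha+\bX\trans\bbeta\,\bone(\bZ\trans\btheta\ge0).
\end{equation}
Models of this type are studied by Huang et al.\ (2021). We call the effect scalar when $\bX=1$.
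\end{example}

\begin{example}\label{ex:two}{\bf Two change planes.}
With two scalar effects,
\begin{equation}\label{m2}
\operatorname{logit}\rP(Y=1\mid\bZ)=\alpha+\beta_1\bone(\bZ\trans\btheta_1\ge0)+\beta_2\bone(\bZ\trans\btheta_2\ge0).
\end{equation}
This is the smallest case of the multiple change-plane model in Appendix C.3 of Liu et al.\ (2024); see also Li et al.\ (2021).
\end{example}

The null hypothesis $H_0$ says that all effects vanish. The classical test maximizes the score over $\btheta$ (Davies, 1977; Fan et al., 2017), while Andrews and Ploberger (1994) average over $\btheta$. Liu et al.\ (2024) propose the WAST, an average of the unstudentized squared score. For a Gaussian weight it has a closed form, related to the projection statistic of Escanciano (2006). They develop its theory for fixed $q$, report gains in power for large $q$, and extend it to several planes by adding one kernel per plane. They also suggest that the weight can be chosen empirically. This raises the question of what the best weight can achieve as $q$ grows, and whether the extension to several planes retains that performance.

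For a single halfspace, the argument of Forster (2002) gives correlations that are at worst polynomially small in $q$ under any design; see Sherstov (2008). The closest negative results concern statistical query algorithms. Daniely (2016), Diakonikolas and Kane (2022), and Nasser and Tiegel (2022) prove superpolynomial bounds for halfspaces with adversarial or Massart label noise. The last two papers reach the same quasi-polynomial order as this one. Their covariate distribution depends on the hidden direction, however, so they do not restrict a weight tailored to the design. For a known Gaussian design, the bounds of Diakonikolas et al.\ (2022, 2023) are superpolynomial only when the accuracy or the separation tends to zero, or the number of planes tends to infinity. We know of no earlier superpolynomial bound for a correctly specified model with two planes, fixed effects, and a known design.

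We give such a bound. Its design is a two-level factorial design with interactions, so the grouping variables are bounded and orthonormal. On that design, with effects and subgroup proportions held fixed,
\begin{enumerate}[(i)]
\item the exact supremum test needs $O(q)$ observations against our two-plane models;
\item the WAST with the standard Gaussian weight needs $O(q^2)$ observations against any one plane with a scalar effect;
\item the WAST with the best possible weight needs $q^{(\log q)^{1+o(1)}}$ observations against our two-plane models.
\end{enumerate}
The lower bound in (iii) covers every test that compares a quadratic form in the responses with a critical value determined by the covariates. It also holds in model \eqref{m1} with $p=q$ and a large coefficient. The upper bound in (iii) holds on every factorial design.

Section \ref{sec:test} defines the statistics and states the example and the lower bound. Section \ref{sec:weight} gives the upper bounds, and Section \ref{sec:conc} discusses their scope. All proofs are in the Appendix.

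\section{Test Statistics}\label{sec:test}

The \emph{factorial design} with $N$ factors and order $k$, where $1\le k\le N$, is the distribution of
\[
\bZ=\Big(\prod_{i\in S}(2x_i-1)\Big)_{S\subseteq\{1,\dots,N\},\ |S|\le k},\qquad x\text{ uniform on }\{0,1\}^N .
\]
Its dimension is $q=\sum_{j\le k}\binom Nj\ge2^k$, and it satisfies $\bE\bZ\bZ\trans=I$ and $\|\bZ\|^2=q$. For a function $M(x,\lambda)$ on a product of two finite sets, each with the uniform distribution, write
\[
\sn M=\sup\big\{|\bE M(x,\lambda)g(x)g'(\lambda)|:\ \bE|g|^2=\bE|g'|^2=1\big\}.
\]
This normalized spectral norm is at most $\sup|M|$ and is multiplicative under tensor products. The significance level is denoted by $a\in(0,1)$.

\subsection{Preliminaries}

For $n$ independent observations, the score for a scalar effect and its population version are
\[
\Psi_n(\btheta)=\frac1n\sum_{i=1}^n(Y_i-\bar Y)\bone(\bZ_i\trans\btheta\ge0),\qquad
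\Psi(\btheta)=\operatorname{Cov}\{Y,\bone(\bZ\trans\btheta\ge0)\}.
\]
Given a design and $\Delta\in(0,1)$, let $\cA(\Delta)$ be the set of distributions of $(Y,\bZ)$ with that design and with $\sup_{\btheta}|\Psi(\btheta)|\ge\Delta$.

\begin{lemma}\label{lem:sup}
There is an absolute constant $C_0$ such that, for every design, the test that rejects when $\sup_{\btheta}|\Psi_n(\btheta)|>C_0a^{-1}\sqrt{q/n}$ has level $a$. Its power is at least $1-a$ throughout $\cA(\Delta)$ if $n>4C_0^2q/(a\Delta)^2$.
\end{lemma}

\subsection{Weighted averages and quadratic tests}

For a probability measure $w$ on $\mathbb R^q$, put $\omega_{ij}=\int\bone(\bZ_i\trans\btheta\ge0)\bone(\bZ_j\trans\btheta\ge0)\,w(d\btheta)$. Up to the factor $n(n-1)$, the WAST has the form
\begin{equation}\label{Q}
Q_n=\sum_{i\ne j}W_{ij}(Y_i-\bar Y)(Y_j-\bar Y).
\end{equation}
In model \eqref{m1}, $W_{ij}=\omega_{ij}\bX_i\trans\bX_j$. In model \eqref{m2}, $W_{ij}$ is a sum of two kernels $\omega_{ij}$, which is twice the kernel of the mean of the two weights.

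For the parametric bootstrap, let $\pi_u(t)$ be the probability that $Q_n\ge t$ when the covariates are held fixed and the responses are independent Bernoulli$(u)$ variables. The bootstrap p-value is $\hat p=\pi_{\bar Y}(Q_n)$.

The upper bounds use a conservative critical value that is valid in finite samples.

\begin{lemma}\label{lem:wast}
Let $W_{ij}=\omega_{ij}$ for a nonrandom weight $w$. The test that rejects when $Q_n\ge n/(4a)$ has level $a$, and $\hat p\le a$ whenever it rejects. Its power is at least $1-a$ if $n\int\Psi^2\,dw\ge25/(4a)$.
\end{lemma}

The lower bound applies to a larger class. A \emph{quadratic test} rejects when a polynomial of degree at most two in $(Y_1,\dots,Y_n)$ is nonnegative. Its coefficients may be arbitrary functions of the design and of all observed covariates. The class contains the WAST with any weight and any critical value computed from the covariates. With such a critical value, it also contains the average Lagrange multiplier test studentized by the null information, as one sees by multiplying through by $\bar Y(1-\bar Y)$.

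\subsection{A family of change planes}

\begin{theorem}\label{thm:ex}
There are an absolute constant $C$ and a sequence of factorial designs with $q\to\infty$ that have the following property. Put
\[
\tau=\exp\big\{-(\log q)^2e^{-C\sqrt{\log\log q}}\big\}.
\]
Each design carries a finite family of functions $F_\lambda(x)=F(x,\lambda)\in\{-1,0,1\}$, $\lambda\in\Lambda$, such that:
\begin{enumerate}[(a)]
\item there are vectors $\btheta_+(\lambda)$, $\btheta_-(\lambda)$, $\btheta_0(\lambda)$ whose inner products with $\bZ$ never vanish and are positive exactly on $\{F_\lambda=1\}$, $\{F_\lambda=-1\}$, $\{F_\lambda\ne0\}$, respectively;
\item $\rP(F_\lambda=0)\le1/\log q$ and $|\bE F_\lambda|\le\tau$ for every $\lambda$;
\item $\sn F\le\tau$.
\end{enumerate}
\end{theorem}

Thus $F_\lambda$ is the difference of two halfspace indicators, and each halfspace contains nearly half of the population. Yet every fixed function of $\bZ$ is almost uncorrelated with almost every $F_\lambda$.

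The construction starts from a rapidly alternating sign on the central values of a binomial count. On those values the sign is a polynomial of low degree, a fact used by Daniely (2016) and Alman and Williams (2017); see also Bindua et al.\ (2026). Cutting the sign off outside the central range leaves a detectable residue. We cannot subtract the residue, since $F$ may take only three values.

The new step is to cancel it on average. Further counts supply random signs. In the rare event that these spell out a correct description of one term of the residue, $F$ takes the sign opposite to that term. The description is padded until its probability matches the size of the term. The new signs leave a smaller residue, and the step is repeated. A description can be checked with polynomials of low degree, so the degree does not accumulate. The use of successive rules of increasing priority is inspired by the decision lists of Beigel (1994) and Thaler (2016).

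\subsection{Asymptotic analysis}

On the designs of Theorem \ref{thm:ex}, consider either of the following families of alternatives.
\begin{enumerate}[(I)]
\item Model \eqref{m2} with $\alpha=0$, $\beta_1=-\beta_2=b>0$, $\btheta_1=\btheta_+(\lambda)$ and $\btheta_2=\btheta_-(\lambda)$. Then $\bE(2Y-1\mid x)=\tanh(b/2)F_\lambda(x)$.
\item Model \eqref{m1} with $\bX=\bZ$, $\alpha=0$, $\btheta=\btheta_0(\lambda)$ and $\bbeta=b\,\btheta_+(\lambda)$. Here $b$ is so large that $|\bE(2Y-1\mid x)-F_\lambda(x)|\le\tau$ for all $x$ and $\lambda$.
\end{enumerate}
Let $\bar\rP$ be the distribution of the sample when $\lambda$ is first drawn uniformly from $\Lambda$. Let $\rP_0$ be the null distribution with $\alpha=0$.

\begin{theorem}\label{thm:low}
Fix $\eta,\varepsilon\in(0,1)$. For all sufficiently large designs in Theorem \ref{thm:ex}, both families lie in $\cA\{\tanh(b/2)/5\}$, and the following statements hold for every $n\le q^{(\log q)^{1-\eta}}$.
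\begin{enumerate}[(a)]
\item Every quadratic test satisfies $\bar\rP(\text{reject})\le\rP_0(\text{reject})+\varepsilon$.
\item If the $W_{ij}$ in \eqref{Q} are arbitrary functions of the covariates, then for every $a$,
\[
\bar\rP(\hat p\le a)\le\rP_0(\hat p\le a+\varepsilon)+\varepsilon .
\]
\end{enumerate}
\end{theorem}

Part (b) does not assume that the bootstrap remains valid as $q$ grows. If it does remain valid, the average power is asymptotically at most the nominal level. By contrast, Lemma \ref{lem:sup} detects every member of family (I) from $O(q)$ observations when $b$ is fixed, and likewise every member of family (II).

\begin{remark}\label{rem:sq}
Family (I) is also hard for statistical query algorithms. For $|\phi|\le1$, the expectations of $\phi(x,Y)$ under the alternative $\lambda$ and under $\rP_0$ differ by $\tanh(b/2)\bE F_\lambda(x)\{\phi(x,1)-\phi(x,0)\}/2$. By Theorem \ref{thm:ex}(c), the mean square of this difference over $\lambda$ is at most $\tau^2$. It therefore exceeds $\tau^{1/2}$ in absolute value for at most a fraction $\tau$ of the indices. Hence $\tau^{-1/2}$ adaptive queries of tolerance $\tau^{1/2}$ can all be answered with their null values, except with probability $\tau^{1/2}$.
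\end{remark}

\section{Choice of the Weight}\label{sec:weight}

The next result shows that the second plane is needed when the effects are scalar. It also shows that no factorial design is much worse than those of Theorem \ref{thm:ex}.

\begin{theorem}\label{thm:up}
Consider any factorial design and the test of Lemma \ref{lem:wast}.
\begin{enumerate}[(a)]
\item In model \eqref{m1} with a scalar effect, suppose that both subgroups have probability at least $\rho$ and that their response probabilities differ by $\delta$. With $w=\mathcal N(0,I)$, the power is at least $1-a$ if $n\ge40q^2/(a\delta^2\rho^2)$.
\item There is a weight, depending only on the design and $\Delta$, whose power is at least $1-a$ throughout $\cA(\Delta)$ if
\[
n\ge\frac{25}{a\Delta^2}\,q^{26\Delta^{-4}\log_2q}.
\]
\end{enumerate}
\end{theorem}

Part (a) is Forster's (2002) argument applied to the Gaussian kernel. Part (b) uses the recent bound of OpenAI (2026) on the sensitivity of polynomial threshold functions, for which Lemma \ref{A:sens} includes a proof. The weight in (b) comes from the minimax theorem, and we do not claim that it has a closed form.

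For a factorial design, let $n^*$ be the least sample size at which some weight and some critical value, both allowed to depend on the covariates, give the WAST level $0.05$ and power $0.95$ against every model \eqref{m2} in $\cA(1/20)$. Since $\tanh(1/2)/5>1/20$, Theorem \ref{thm:low} with $b=1$ and Theorem \ref{thm:up} give the following.

\begin{corollary}
There is an absolute constant $C_1$ such that $n^*\le q^{C_1\log q}$ on every factorial design. Along the designs of Theorem \ref{thm:ex}, $n^*=q^{(\log q)^{1+o(1)}}$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

On factorial designs, averaging the score has a polynomial cost for one plane with a scalar effect and a quasi-polynomial worst-case cost for two planes. No choice of weight removes this gap. It appears even though the third subgroup created by the second plane is a vanishing fraction of the population.

The results are asymptotic and concern the worst case. The example needs an extremely large $q$ and grouping parameters with very unequal coordinates. It does not conflict with the fixed-dimensional theory or the simulations of Liu et al.\ (2024). The supremum in Lemma \ref{lem:sup} is taken over all $\btheta$, and Remark \ref{rem:sq} suggests that its performance is hard to obtain cheaply. We have treated only binary responses with an intercept as the baseline. We do not know whether designs that are not factorial can force a larger sample size.

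\appendix
\section{Proof of Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\pf{Lemma \ref{lem:sup}}
Write $g_{\btheta}=\bone(\bZ\trans\btheta\ge0)$, and let $\mathbb P_n$ be the empirical measure. Then
\begin{equation}\label{three}
|\Psi_n(\btheta)-\Psi(\btheta)|\le|(\mathbb P_n-\rP)Yg_{\btheta}|+|(\mathbb P_n-\rP)Y|+|(\mathbb P_n-\rP)g_{\btheta}|.
\end{equation}
The classes $\{g_{\btheta}\}$ and $\{Yg_{\btheta}\}$ have VC dimension at most $q$. Hence $\bE\sup_{\btheta}|\Psi_n-\Psi|\le C_0\sqrt{q/n}$ (Vershynin, 2018, Theorem 8.3.23). Since $\Psi=0$ under $H_0$, both claims follow from Markov's inequality.\done

\pf{Lemma \ref{lem:wast}}
Because $0\le\omega_{ii}\le1$ and $\sum_i(Y_i-\bar Y)^2\le n/4$,
\[
n^2\int\Psi_n^2\,dw-n/4\le Q_n\le n^2\int\Psi_n^2\,dw .
\]
For independent Bernoulli$(u)$ responses and fixed covariates, the right side has mean at most $n/4$. Thus $\pi_u\{n/(4a)\}\le a$ for every $u$, which proves the first two claims.

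By \eqref{three}, $\bE\int(\Psi_n-\Psi)^2dw\le9/(4n)$. So with probability at least $1-a$,
\[
\|\Psi_n\|_{L^2(w)}\ge\|\Psi\|_{L^2(w)}-\tfrac32(na)^{-1/2}\ge(na)^{-1/2}.
\]
On this event, $Q_n\ge n/a-n/4\ge n/(4a)$.\done

\subsection{The construction}

Let $d$ be a sufficiently large integer, let $D=2^d$, and write $[D]=\{1,\dots,D\}$. A \emph{block} consists of $2D$ factors $x_{i1},x_{i2}$ and $D$ selectors $\lambda_i\in\{1,2\}$, $i\in[D]$. Its \emph{count} is $s=\sum_ix_{i\lambda_i}$. Selecting variables in this way is the pattern matrix device of Sherstov (2011). Different blocks have separate factors and selectors, and $\Lambda$ is the set of all selector values. For each $\lambda$, the counts are linear in $x$ and are independent $\mathrm{Bin}(D,1/2)$ variables.

Let $L$ be the least power of two with $L\ge4\sqrt{dD}$. Define the \emph{band} $B=\{D/2-L/2,\dots,D/2+L/2-1\}$. By Hoeffding's inequality, $\rP(s\notin B)\le2e^{-8d}\le D^{-8}$. Let $\chi$ vanish off $B$ and follow the Thue--Morse sequence on $B$. That is, for $0\le u<L$, the value $\chi(D/2-L/2+u)$ is $1$ if the binary digit sum of $u$ is even and $-1$ otherwise.

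\begin{lem}\label{A:split}
On $\{0,\dots,D\}$ we can write $\chi=\nu+\psi$, where $|\nu|\le2^{-17d}$,
\begin{equation}\label{nu}
\nu(s)=\sum_{(v,m)\in\mathcal E}\epsilon(v)2^{-m}\bone(s=v)
\end{equation}
for some signs $\epsilon(v)$ and some $\mathcal E\subseteq\{0,\dots,D\}\times\{17d,\dots,D\}$, and
\[
\sn{\psi(s)}\le\exp\big(-D2^{-13\sqrt d}\big).
\]
\end{lem}

\pf{Lemma \ref{A:split}}
The transform $\hat\chi(t)=\sum_s\chi(s)e^{-\mathrm its}$ satisfies
\[
|\hat\chi(t)|=\prod_{0\le j<\log_2L}|1-e^{-\mathrm i2^jt}|\le L .
\]
Put $\varrho=\lceil6\sqrt d\rceil$, which is at most $\log_2L$ for large $d$. If $|t|\le2^{-\varrho}$, the factor with index $j<\varrho$ is at most $2^{j-\varrho}$. Then $|\hat\chi(t)|\le L2^{-\varrho^2/2}\le2^{-17d}$. The same bound therefore holds for the real function
\[
\nu_0(s)=\frac1{2\pi}\int_{|t|\le2^{-\varrho}}\hat\chi(t)e^{\mathrm its}dt .
\]
Obtain $\nu(v)$ by keeping the sign of $\nu_0(v)$ and the first $D$ binary digits of $|\nu_0(v)|$. This gives \eqref{nu} and $|\nu-\nu_0|\le2^{-D}$.

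The matrix $e^{\mathrm its}$ is the $D$th tensor power of the matrix $e^{\mathrm itx_{1\lambda_1}}$. The two columns of the latter have unit norm and inner product $\cos^2(t/2)$. Hence, for $|t|\le\pi$,
\[
\sn{e^{\mathrm its}}=\Big\{\frac{1+\cos^2(t/2)}2\Big\}^{D/2}\le\exp\{-Dt^2/(4\pi^2)\}.
\]
By Fourier inversion, $\sn{\chi(s)-\nu(s)}\le L\exp\{-D4^{-\varrho}/(4\pi^2)\}+2^{-D}$. This is below the stated bound for large $d$.\done

\noindent{\bf Rows and words.}
We use a root block with count $s_0$, together with $D$ \emph{rows} of blocks. Row $j$ has counts $s_{jc}$, indexed by \emph{addresses} $c=(i,u)\in[D]^2$, which we order lexicographically. We call $(i,u)$ position $u$ of \emph{slot} $i$. In total there are $N=2D(1+D^3)$ factors.

A \emph{word} $\gamma$ assigns signs $\gamma_c$ to a set $\dom\gamma$ of addresses, whose size is denoted by $|\gamma|$. Row $j$ \emph{displays} $\gamma$ if all its counts lie in $B$ and $\chi(s_{jc})=\gamma_c$ on $\dom\gamma$. The indicator of this event is
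\begin{equation}\label{I}
I_j(\gamma)=\prod_{c\in\dom\gamma}\frac{\bone_B(s_{jc})+\gamma_c\chi(s_{jc})}2\prod_{c\notin\dom\gamma}\bone_B(s_{jc}).
\end{equation}
Put $\ell=6d$ and $h=\ell+1$. Let $\gamma^0$ be the word with plus signs at positions $\ell+1,\dots,\ell+h$ of slot 1. A row is \emph{quiet} if all its counts lie in $B$ and it does not display $\gamma^0$. The indicator of this event is $\zeta_j=I_j(\emptyset)-I_j(\gamma^0)$. Write $\zeta_{>j}=\prod_{i>j}\zeta_i$.

\medskip\noindent{\bf Records.}
A \emph{record} has a level in $\{0,\dots,D\}$, an exponent $m\in\{h,\dots,D\}$, a sign, and a flag in $\{0,1\}$. It is either \emph{blank}, or it \emph{names} a block and gives a value $v\in\{0,\dots,D\}$. A naming record of level 0 names the root. A naming record of level $j\ge1$ has an address $c$ and names block $(j,c)$.

There are at most $2^\ell$ records, and we fix an injective coding of them by strings of $\ell$ signs. For a sequence $H=(e_1,\dots,e_r)$ of records with $r\le D$, the word $\gamma(H)$ places at the start of slot $i$ the code of $e_i$, followed by $m(e_i)-\ell$ plus signs. Thus $|\gamma(H)|=\sum_im(e_i)$.

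\medskip\noindent{\bf Histories.}
The set $\cH_0$ consists of the single naming records of level 0 with $(v,m)\in\mathcal E$, sign $\epsilon(v)$ and flag 1. An \emph{extension} of $H\in\cH_{j-1}$ appends a nonempty group of records of level $j$, subject to three rules.
\begin{enumerate}[(H1)]
\item The group consists of at most one blank record, followed by zero or more naming records with strictly increasing addresses. Its last record has flag 1, and the others have flag 0.
\item A blank record has exponent $h$. A naming record has $(v,m)\in\mathcal E$ and an address in $\dom\gamma(H)$. If the group has a blank record, all its addresses lie in $\dom\gamma^0$.
\item A blank record has the sign of the preceding record. A naming record with address $c$ and value $v$ has that sign multiplied by $\gamma(H)_c\,\epsilon(v)$.
\end{enumerate}
Let $\cH_j$ be the set of extensions that have at most $D$ records. Each level adds a record, so $\cH_D$ is empty.

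Let $H$ be a member of $\cH_0$ or an extension, and let $j$ be its last level. Define
\[
\kappa_H=(-1)^j\times(\text{sign of the last record})\times2^{-\sum_im(e_i)} .
\]
Let $C_H$ be the indicator that every block named in $H$ has the recorded count and that all other blocks in rows $1,\dots,j$ have counts in $B$. There are at most $2^{\ell r}$ sequences of $r$ records, and every exponent is at least $\ell+1$. Therefore
\begin{equation}\label{kraft}
\sum_{H\text{ with }r\text{ records}}|\kappa_H|\le2^{-r}.
\end{equation}
Finally, define
\begin{equation}\label{F}
\Phi_j=-\sum_{H\in\cH_{j-1}}\sgn(\kappa_H)\,C_H\,I_j\{\gamma(H)\},\qquad
F=\chi(s_0)\zeta_{>0}+\sum_{j=1}^D\Phi_j\zeta_{>j}.
\end{equation}

\begin{lem}\label{A:degree}
The functions $\Phi_j$ and $F$ take values in $\{-1,0,1\}$, and $\Phi_j\zeta_j=0$. For every $O\subseteq\{-1,0,1\}$, there is a polynomial in the counts, of degree at most $50dL$, that is positive where $F\in O$ and negative elsewhere.
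\end{lem}

\pf{Lemma \ref{A:degree}}
In a member of $\cH_{j-1}$, only the last record has level $j-1$ and flag 1. So no member is a proper prefix of another. Two distinct members then put different codes in some slot, and a row displays at most one of their words. This shows that $\Phi_j\in\{-1,0,1\}$.

The first record has exponent at least $17d\ge\ell+h$, so every $\gamma(H)$ extends $\gamma^0$. Hence $\Phi_j\zeta_j=0$. It follows that $F=\Phi_j$ if $j$ is the last row that is not quiet, and $F=\chi(s_0)$ if all rows are quiet.

We next express membership in $\cH_{j-1}$ by local conditions. A sequence $(e_1,\dots,e_r)$ with $r\le D$ belongs to $\cH_{j-1}$ exactly when $e_r$ has level $j-1$ and flag 1, and the following hold.
\begin{itemize}
\item The record $e_1$ belongs to $\cH_0$.
\item For $i\ge2$, the level of $e_i$ is the level of $e_{i-1}$ plus the flag of $e_{i-1}$. If that flag is 0, then $e_i$ is naming, and its address exceeds that of $e_{i-1}$ when $e_{i-1}$ is naming.
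\item A blank $e_i$ has exponent $h$ and the sign of $e_{i-1}$.
\item A naming $e_i$, $i\ge2$, with address $(i',u)$ has $(v,m)\in\mathcal E$, $i'<i$, $u\le m(e_{i'})$, and a higher level than $e_{i'}$. Its sign is the product of $\epsilon(v)$, the sign of $e_{i-1}$, and the $u$th symbol written for $e_{i'}$.
\item If a blank record and a naming record have the same level, the address of the latter lies in $\dom\gamma^0$.
\end{itemize}
After the fourth item is split according to $i'$, each condition involves at most three records in fixed slots.

Let $p_B(s)=\prod_{v\in B}(s-v)$, and let $p_\chi$ be the polynomial of degree less than $L$ that equals $\chi$ on $B$. When all counts of a row lie in $B$, any function of $t$ of its signs is a polynomial of degree at most $tL$ in the counts.

We compute $F$ by an ordered list of rules. Each rule has a polynomial and an output, and the first rule whose polynomial is nonzero gives the result. The list has stages $j=D,\dots,1$. Stage $j$ begins with the rules $(p_B(s_{jc}),0)$ for all $c$. Once these are passed, the signs of row $j$ are available as polynomials. Every remaining polynomial of the stage is multiplied by the polynomial for the indicator that row $j$ displays $\gamma^0$.

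Let $e_i$ be the record, if any, coded by the first $\ell$ signs of slot $i$. Let $E_r$ be the indicator that $e_r$ has level $j-1$ and flag 1. For $r=1,\dots,D$ in turn, include the following rules.
\begin{enumerate}[(R1)]
\item Output 0 if slot $r$ does not begin with a code, if one of its required plus signs is missing, or if a local condition whose largest index is $r$ fails. Each possible failure has its own rule and involves at most $3\ell$ signs.
\item Output 0 for each of the polynomials
\[
E_r\,\bone(e_i=e)\{s(e)-v(e)\},\qquad
E_r\Big\{1-\sum_{i\le r}\bone\big(e_i\text{ names }(t,c)\big)\Big\}p_B(s_{tc}).
\]
In the first, $i\le r$ and $e$ is a naming record of level below $j$, with value $v(e)$; the count of its block is $s(e)$. In the second, $1\le t<j$ and $c\in[D]^2$.
\item For $\sigma=\pm1$, output $(-1)^j\sigma$ if $E_r=1$ and $e_r$ has sign $\sigma$.
\end{enumerate}
The stage ends with a rule that outputs 0 whenever row $j$ displays $\gamma^0$. After stage 1 come the rules $(p_B(s_0),0)$, $(1+p_\chi(s_0),1)$ and $(1,-1)$, which compute $\chi(s_0)$.

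No rule of stage $j$ applies if row $j$ is quiet, and some rule applies otherwise. Suppose that (R2) is reached with $E_r=1$. Then $H=(e_1,\dots,e_r)$ belongs to $\cH_{j-1}$ and the row displays $\gamma(H)$. Since $H$ names no block twice, all polynomials in (R2) vanish exactly when $C_H=1$. In that case (R3) outputs $-\sgn(\kappa_H)$. Conversely, a row that displays $\gamma(H)$ for some $H\in\cH_{j-1}$ reaches this point, and any other row that is not quiet gives output 0. The list therefore computes $F$.

Let its rules be $(P_i,o_i)$. Each $P_i$ has degree at most $(h+3\ell)L\le25dL$. The counts range over a finite set. For small enough $\epsilon_0>0$, the sign of
\[
\sum_i\epsilon_0^{\,i}\{2\cdot\bone(o_i\in O)-1\}P_i^2
\]
is thus the sign of its first nonzero term. This is the required polynomial.\done

\begin{lem}\label{A:norm}
We have $\sn F\le(1+D^3)\sn{\psi(s)}+D2^{-D}$.
\end{lem}

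\pf{Lemma \ref{A:norm}}
Put $R_j=\sum_{H\in\cH_j}\kappa_HC_H$ and $G_j=R_{j-1}\zeta_j+\Phi_j$. Then $R_0=\nu(s_0)$ and $R_D=0$, so telescoping gives
\begin{equation}\label{tele}
F=\psi(s_0)\zeta_{>0}+\sum_{j=1}^D(G_j-R_j)\zeta_{>j}.
\end{equation}
Since $|\kappa_H|=2^{-|\gamma(H)|}$,
\begin{equation}\label{G}
G_j=\sum_{H\in\cH_{j-1}}\kappa_HC_H\Big[I_j(\emptyset)-I_j(\gamma^0)-2^{|\gamma(H)|}I_j\{\gamma(H)\}\Big].
\end{equation}
Let $\tilde I_j$ be given by \eqref{I} with $\nu$ in place of $\chi$. Let $\tilde G_j$ be given by \eqref{G} with $\tilde I_j$ in place of $I_j$.

We first compare $\tilde G_j$ with $R_j$. Expanding the product,
\[
\tilde I_j(\gamma)=2^{-|\gamma|}\sum_{S\subseteq\dom\gamma}\ \prod_{c\in S}\gamma_c\nu(s_{jc})\prod_{c\notin S}\bone_B(s_{jc}).
\]
In the bracket, the term $S=\emptyset$ of the third summand cancels the first summand. Substitute \eqref{nu} into the remaining terms. Those from the second summand correspond bijectively to the extensions of $H$ with a blank record. Those from the third correspond bijectively to the extensions without one. By (H2) and (H3), the extension $H'$ contributes exactly $\kappa_{H'}C_{H'}$ to $\tilde G_j$. Hence $\tilde G_j-R_j$ is the sum over extensions with more than $D$ records. By \eqref{kraft},
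\begin{equation}\label{drop}
|\tilde G_j-R_j|\le2^{-D}.
\end{equation}

We now compare $G_j$ with $\tilde G_j$. For a word $\gamma$ defined at all addresses, let $g_\gamma$ be the value of $G_j$ when row $j$ displays $\gamma$. It is a function of the root and of rows $1,\dots,j-1$. We have $|R_{j-1}|\le1$ by \eqref{kraft}, and $\Phi_j\zeta_j=0$, so $|g_\gamma|\le1$. Both $I_j$ and $\tilde I_j$ of a word are the sums of their values on its completions. Therefore
\[
G_j=\sum_\gamma g_\gamma\prod_c\frac{\bone_B(s_{jc})+\gamma_c\chi(s_{jc})}2,\qquad
\tilde G_j=\sum_\gamma g_\gamma\prod_c\frac{\bone_B(s_{jc})+\gamma_c\nu(s_{jc})}2 .
\]
Replace $\chi$ by $\nu$ at one address at a time. The change at address $c$ is $\psi(s_{jc})$ times a function of the other blocks. That function is bounded by 1, because for $f\in\{\chi,\nu\}$,
\[
\sum_{\sigma=\pm1}|\bone_B+\sigma f|/2=\max(\bone_B,|f|)\le1 .
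\]
It remains bounded by 1 after multiplication by $\zeta_{>j}$. By the tensor property,
\[
\sn{(G_j-\tilde G_j)\zeta_{>j}}\le D^2\sn{\psi(s)},\qquad \sn{\psi(s_0)\zeta_{>0}}\le\sn{\psi(s)}.
\]
Combining these bounds with \eqref{tele} and \eqref{drop} proves the lemma.\done

\pf{Theorem \ref{thm:ex}}
For each large $d$, take the factorial design with $N=2D(1+D^3)$ factors and order $k=50dL$. For fixed $\lambda$, a polynomial of degree at most $k$ in the counts is a linear function of $\bZ$. So Lemma \ref{A:degree} gives (a).

Since $2^k\le q\le(N+1)^k$, we have $\sqrt D\le\log q=O(d^{5/2}\sqrt D)$. In particular, $d=O(\log\log q)$. By Lemmas \ref{A:split} and \ref{A:norm}, $\sn F\le\exp(-D2^{-14\sqrt d})$ for large $d$. This gives (c).

The mean $\bE F_\lambda$ does not depend on $\lambda$, so $|\bE F_\lambda|\le\sn F\le\tau$. In the same way, $|\bE\chi(s)|\le2^{-17d}+\sn{\psi(s)}$, and so $\rP\{\chi(s)=1\}\le2/3$. If $F=0$, then some count lies outside $B$ or some row displays $\gamma^0$. Thus
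\[
\rP(F_\lambda=0)\le(1+D^3)D^{-8}+D(2/3)^h\le1/D\le1/\log q,
\]
which completes (b).\done

\subsection{The lower bound}

Let $U$ be the uniform distribution on $\{0,1\}^n$. A distribution on $\{0,1\}^n$ is \emph{$K$-wise independent} if every set of at most $K$ coordinates is uniform. A \emph{quadratic set} is the subset of $\{0,1\}^n$ on which a polynomial of degree at most two is nonnegative.

\begin{lem}\label{A:fool}
For every $\epsilon\in(0,1)$ there is a $K$ such that, for all $n$, all $K$-wise independent $\mu$, all quadratic sets $A$, and all intervals $J$,
\[
\mu(A\cap\{\bar Y\in J\})\le U(A\cap\{\bar Y\in J\})+\epsilon .
\]
\end{lem}

\pf{Lemma \ref{A:fool}}
Theorem 1.1 of Diakonikolas et al.\ (2010) gives a $K_1$, depending only on $\epsilon$, such that $|\mu(A)-U(A)|\le\epsilon/2$ for every quadratic set $A$ and every $K_1$-wise independent $\mu$. They also treat intersections; we derive the case needed here from that theorem.

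By linear programming duality (Bazzi, 2009), there is a polynomial $g\ge\bone_A$ of degree at most $K_1$ with $\bE_U(g-\bone_A)\le\epsilon/2$. By hypercontractivity (O'Donnell, 2014, Theorem 9.22), $\|g\|_{L^2(U)}\le e^{K_1}\|g\|_{L^1(U)}\le2e^{K_1}$.

Suppose that the lemma fails along a sequence with $K\to\infty$. Then $n>K$ along the sequence. Let $\rho_U$ and $\rho_\mu$ be the images of the nonnegative measures $g\,dU$ and $g\,d\mu$ under $V=\sqrt n(2\bar Y-1)$. Their moments agree up to order $K-K_1$. By the Cauchy--Schwarz inequality, $\rho_U(E)\le2e^{K_1}U(V\in E)^{1/2}$ for every set $E$.

Hoeffding's inequality now shows that the measures $\rho_U$ have uniformly sub-Gaussian tails. Along a subsequence they converge weakly, with all moments, to a finite measure $\rho_\infty$. This limit is determined by its moments, and the central limit theorem shows that it has no atoms. By the method of moments, $\rho_\mu$ also converges weakly to $\rho_\infty$. Both convergences are uniform over intervals, so
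\[
\mu(A\cap\{\bar Y\in J\})\le\bE_\mu g\bone(\bar Y\in J)=\bE_Ug\bone(\bar Y\in J)+o(1)\le U(A\cap\{\bar Y\in J\})+\frac\epsilon2+o(1).
\]
This is a contradiction.\done

\begin{lem}\label{A:mix}
Let $\epsilon$ and $K$ be as in Lemma \ref{A:fool}. Let $E=A\cap\{\bar Y\in J\}$, where the quadratic set $A$ may depend on the covariates. For families (I) and (II), $\bar\rP(E)\le\rP_0(E)+\epsilon+2n^K\tau$.
\end{lem}

\pf{Lemma \ref{A:mix}}
Let $M(x,\lambda)$ be the conditional mean of $2Y-1$ under the alternative $\lambda$. Then $|M|\le1$ and $\sn M\le2\tau$. The factors $x^{(1)},\dots,x^{(n)}$ of the sample have the same distribution under $\bar\rP$ and $\rP_0$, and they are independent of $\lambda$. Given the factors, the distribution $\mu$ of the responses under $\bar\rP$ satisfies
\[
\hat\mu(S):=\bE_\mu\prod_{i\in S}(2Y_i-1)=\bE_\lambda\prod_{i\in S}M(x^{(i)},\lambda).
\]
For nonempty $S$, fix all of the $x^{(i)}$, $i\in S$, except one. The definition of $\sn{\cdot}$ then gives $\bE\hat\mu(S)^2\le4\tau^2$. Hence $\delta=\sum_{0<|S|\le K}|\hat\mu(S)|$ has mean at most $2n^K\tau$.

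Following Alon et al.\ (2003), let $U_S$ have density $1-\sgn\{\hat\mu(S)\}\prod_{i\in S}(2Y_i-1)$ with respect to $U$. The distribution
\[
\mu'=\frac1{1+\delta}\Big\{\mu+\sum_{0<|S|\le K}|\hat\mu(S)|U_S\Big\}
\]
has $\hat\mu'(S)=0$ for $0<|S|\le K$, so it is $K$-wise independent. Thus $\mu(E)\le\mu'(E)+\delta\le U(E)+\epsilon+\delta$. Averaging over the factors completes the proof.\done

\pf{Theorem \ref{thm:low}}
In both families, $\Psi\{\btheta_+(\lambda)\}\ge\frac12\tanh(b/2)\rP(F_\lambda=1)(1-3\tau)$. By Theorem \ref{thm:ex}(b), $\rP(F_\lambda=1)\to1/2$, which proves the first claim. For fixed $K$, we have $n^K\tau\le\tau\exp\{K(\log q)^{2-\eta}\}\to0$. Part (a) follows from Lemma \ref{A:mix} with $J=\mathbb R$ and $\epsilon=\varepsilon/2$.

For (b), put $m=\lceil4/\varepsilon\rceil$. If $n<16m^2$, repeat the proof of Lemma \ref{A:mix} with $K=16m^2$. Then $\mu'=U$, so $\bar\rP$ and $\rP_0$ differ by $o(1)$ in total variation.

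Now let $n\ge16m^2$. Then $J_0=[1/2-m/\sqrt n,\,1/2+m/\sqrt n]$ lies in $[1/4,3/4]$. Split $J_0$ into $2m^2$ intervals $J_i$ of length $1/(m\sqrt n)$, and pick $u_i\in J_i$. By Pinsker's inequality,
\[
\sup_t|\pi_u(t)-\pi_{u_i}(t)|\le2\sqrt n\,|u-u_i|\le2/m\qquad(u\in J_i).
\]
Because $\pi_{u_i}$ is nonincreasing, $A_i=\{\pi_{u_i}(Q_n)\le a+2/m\}$ is a quadratic set. The disjoint events $E_i=A_i\cap\{\bar Y\in J_i\}$ satisfy
\[
\{\hat p\le a\}\subseteq\{\bar Y\notin J_0\}\cup\bigcup_iE_i,\qquad\bigcup_iE_i\subseteq\{\hat p\le a+4/m\}.
\]
Apply Lemma \ref{A:mix} to each $E_i$ and to the two half-lines outside $J_0$. Chebyshev's inequality gives $\rP_0(\bar Y\notin J_0)\le1/(4m^2)$, and so
\[
\bar\rP(\hat p\le a)\le\rP_0(\hat p\le a+\varepsilon)+\frac1{4m^2}+(2m^2+2)(\epsilon+2n^K\tau).
\]
Take $\epsilon=\varepsilon/(4m^2+4)$ and let $q$ be large.\done

\subsection{The upper bounds}

The next lemma is the main theorem of OpenAI (2026). Since that source is a recent preprint, we include a proof, for which we claim no novelty.

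\begin{lem}\label{A:sens}
Let $f=\sgn P$ on $\{-1,1\}^m$, where $P$ has degree at most $k$ and no zero on the cube. The average number of coordinates whose flip changes $f$ is at most $8k\sqrt m$.
\end{lem}

\pf{Lemma \ref{A:sens}}
We may assume $k\le\sqrt m$. Let $V_j$ be the space of functions $|P|^{1/2}g$ with $\deg g\le j$, and let $V_{-1}=\{0\}$. The orthogonal projection $\Pi_j$ onto $V_j\cap V_{j-1}^\perp$ has rank $\binom mj$. Put $A=\sum_j(j-m/2)\Pi_j$. Give each ordered pair $(z,z')$ of vertices the mass $2^{-m}A_{zz'}^2$. The total mass is $2^{-m}\operatorname{tr}A^2=m/4$.

Let $T_i$ be multiplication by $z_i$. It is symmetric and maps $V_j$ into $V_{j+1}$, so $\Pi_jT_i\Pi_l=0$ for $|j-l|>1$. With the unitary operator $O=\sum_j\mathrm i^j\Pi_j$, this gives
\[
AT_i-T_iA=(OT_iO^*-O^*T_iO)/(2\mathrm i).
\]
The commutator therefore has operator norm at most 1. Its entries are $A_{zz'}(z_i'-z_i)$. It follows that $|A_{zz'}|\le1/2$ for $z\ne z'$, and that the pairs differing in coordinate $i$ have mass at most $1/4$. Summing over $i$, the mass weighted by Hamming distance is at most the total mass. Hence the pairs at distance two or more have no more mass than the diagonal.

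Let $T$ be multiplication by $t(z)=f(z)\prod_iz_i$. The product $\prod_iz_i$ is orthogonal to all polynomials of degree below $m$, so $\Pi_jT\Pi_l=0$ if $j+l+k<m$. Since $T$ is orthogonal, the numbers $2^{-m}\|\Pi_jT\Pi_l\|_F^2$ form the joint distribution of two $\mathrm{Bin}(m,1/2)$ variables $J,J'$. They satisfy $\xi:=J-m/2+k\ge\xi':=m/2-J'$. Using $(\xi-\xi')^2\le2(\xi|\xi|-\xi'|\xi'|)$, the symmetry of the binomial distribution, and $\bE|J-m/2|\le\sqrt m/2$, we get
\[
2^{-m}\|AT+TA\|_F^2=\bE(J+J'-m)^2\le\bE(\xi-\xi')^2\le2(k\sqrt m+k^2)\le4k\sqrt m .
\]
So the pairs with $t(z)=t(z')$ have mass at most $k\sqrt m$. These include the diagonal and the edges along which $f$ changes. The other edges thus have mass at least $m/4-2k\sqrt m$, and each ordered edge has mass at most $2^{-m}/4$. On average, at least $m-8k\sqrt m$ flips leave $f$ unchanged.\done

\begin{lem}\label{A:tail}
On a factorial design of order $k$, let $g=\bone(\bZ\trans\btheta\ge0)$. Let $\Pi$ be the projection onto polynomials of degree at most $m\ge2$ in the factors. Then $\bE(g-\Pi g)^2\le5k/\sqrt m$.
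\end{lem}

\pf{Lemma \ref{A:tail}}
We use the reduction of Peres (2004), as in Diakonikolas et al.\ (2014). After a small shift of the intercept, $f=2g-1$ is the sign of a polynomial of degree at most $k$ with no zero on the cube. Assign the factors independently and uniformly to $m$ groups. Starting from a uniform $x$, let $z\in\{-1,1\}^m$ specify which groups are flipped. As a function of $z$, $f$ satisfies the hypothesis of Lemma \ref{A:sens}.

Flipping one random group flips each factor independently with probability $1/m$. In terms of the Fourier--Walsh coefficients of $f$, the lemma therefore gives
\[
\frac12\sum_S\{1-(1-2/m)^{|S|}\}\hat f(S)^2\le8k/\sqrt m .
\]
Hence $\bE(g-\Pi g)^2=\frac14\sum_{|S|>m}\hat f(S)^2\le4k/\{(1-e^{-2})\sqrt m\}\le5k/\sqrt m$.\done

\pf{Theorem \ref{thm:up}}
Put $f=\bE(Y\mid\bZ)-\bE Y$ and $\langle f,g\rangle=\bE fg$. Then $\Psi(\btheta)=\langle f,g_{\btheta}\rangle$ and $\bE f^2\le1/4$.

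(a) The standard Gaussian weight has the kernel $1/4+\arcsin(\bZ\trans\bZ'/q)/(2\pi)$ (Liu et al., 2024, Lemma A.1). The arcsine has nonnegative Taylor coefficients, and each power of $\bZ\trans\bZ'$ is a positive semidefinite kernel. Thus $\int\Psi^2dw\ge\|\bE f\bZ\|^2/(2\pi q)$.

Scale the true parameter so that $\|\btheta\|=1$. Then $f=\pm\delta(g_{\btheta}-\bE g_{\btheta})$, and $(g_{\btheta}-\bE g_{\btheta})\bZ\trans\btheta\ge\rho|\bZ\trans\btheta|$. Since $|\bZ\trans\btheta|\le\sqrt q$ and $\bE(\bZ\trans\btheta)^2=1$,
\[
\|\bE f\bZ\|\ge\delta\rho\,\bE|\bZ\trans\btheta|\ge\delta\rho/\sqrt q .
\]
So $\int\Psi^2dw\ge\delta^2\rho^2/(2\pi q^2)$, and Lemma \ref{lem:wast} applies because $25\pi/2<40$.

(b) Put $t=\lceil25k/\Delta^4\rceil$ and $m=kt$. By Lemma \ref{A:tail}, $\bE(g-\Pi g)^2\le\Delta^2$ for every halfspace indicator $g$. Every set of at most $m$ factors is a union of $t$ sets of at most $k$ factors. The rank $r$ of $\Pi$ therefore satisfies $r\le q^t\le q^{26\Delta^{-4}\log_2q}$.

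Take finitely many members of $\cA(\Delta)$, with functions $f_i$, and give them probabilities $v_i$. On a finite design the complement of a halfspace is again a halfspace. So we can choose halfspace indicators $g_i$ with $\langle f_i,g_i\rangle\ge\Delta$. The matrix $\Gamma_{ij}=\sqrt{v_iv_j}\,\langle f_i,g_j\rangle$ has trace at least $\Delta$, so its singular values sum to at least $\Delta$.

Replacing each $g_j$ by $\Pi g_j$ gives a matrix of rank at most $r$. The difference from $\Gamma$ is a product of two matrices with Frobenius norms at most $1/2$ and $\Delta$, so its nuclear norm is at most $\Delta/2$. The $r$ largest singular values of $\Gamma$ must then sum to at least $\Delta/2$. By the Cauchy--Schwarz inequality,
\[
\sum_{i,j}v_iv_j\langle f_i,g_j\rangle^2\ge\frac{\Delta^2}{4r}.
\]
For every such mixture, some halfspace indicator $g$ thus has $\sum_iv_i\langle f_i,g\rangle^2\ge\Delta^2/(4r)$.

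There are only finitely many halfspace indicators on the design. The minimax theorem now gives a single weight $w$ with $\int\Psi^2dw\ge\Delta^2/(4r)$ throughout $\cA(\Delta)$. Each indicator arises from an open set of vectors $\btheta$, so $w$ may be taken to have a density. Lemma \ref{lem:wast} completes the proof.\done

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Alman, J. and Williams, R. (2017). Probabilistic rank and matrix rigidity. In \emph{Proceedings of STOC}.
\item Alon, N., Goldreich, O., and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. \emph{Information Processing Letters}, 88:107--110.
\item Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. \emph{Econometrica}, 62:1383--1414.
\item Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. \emph{SIAM Journal on Computing}, 38:2220--2272.
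\item Beigel, R. (1994). Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity}, 4:339--349.
\item Bindua, R., Hatami, H., Karimi, H., and Robere, R. (2026). Lower bounds for approximate sign rank. arXiv:2605.01038.
\item Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. In \emph{Proceedings of STOC}.
\item Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika}, 64:247--254.
\item Diakonikolas, I. and Kane, D. M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{Proceedings of COLT}. arXiv:2012.09720.
\item Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. In \emph{Proceedings of STOC}. arXiv:2108.08767.
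\item Diakonikolas, I., Kane, D. M., and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. In \emph{Proceedings of FOCS}. arXiv:0911.3389.
\item Diakonikolas, I., Kane, D. M., and Sun, Y. (2023). SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.
\item Diakonikolas, I., Raghavendra, P., Servedio, R. A., and Tan, L.-Y. (2014). Average sensitivity and noise sensitivity of polynomial threshold functions. \emph{SIAM Journal on Computing}, 43:231--253.
\item Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. \emph{Econometric Theory}, 22:1030--1051.
\item Fan, A., Song, R., and Lu, W. (2017). Change-plane analysis for subgroup detection and sample size calculation. \emph{Journal of the American Statistical Association}, 112:769--778.
\item Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65:612--625.
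\item Huang, Y., Cho, J., and Fong, Y. (2021). Threshold-based subgroup testing in logistic regression models in two-phase sampling designs. \emph{Journal of the Royal Statistical Society, Series C}, 70:291--311.
\item Li, J., Li, Y., Jin, B., and Kosorok, M. R. (2021). Multithreshold change plane model: estimation theory and applications in subgroup identification. \emph{Statistics in Medicine}, 40:3440--3459.
\item Liu, X., Huang, J., Zhou, Y., Zhang, F., and Ren, P. (2024). Efficient subgroup testing in change-plane models. arXiv:2408.00602.
\item Nasser, R. and Tiegel, S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{Proceedings of COLT}. arXiv:2201.09818.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, 25 September 2026, \texttt{github.com/openai/math}.
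\item Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.
\item Sherstov, A. A. (2008). Halfspace matrices. \emph{Computational Complexity}, 17:149--178.
\item Sherstov, A. A. (2011). The pattern matrix method. \emph{SIAM Journal on Computing}, 40:1969--2000.
\item Thaler, J. (2016). Lower bounds for the approximate degree of block-composed functions. In \emph{Proceedings of ICALP}.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
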